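# Cold-Start Overshoot of Continuous-Time ADMM under Heterogeneous Communication Delays

Claude

*Autonomous unpublished manuscript*

**Abstract:** The scattering transformation makes the continuous-time alternating direction method of multipliers converge under arbitrary constant delays. We ask how far the trajectory can stray before it converges. The gains are fixed, the primal filter is strictly proper, the algorithm starts from zero with empty channels, and all one-way delays lie in $[\tau_-,\tau_+]$ with $\tau_-\ge1$. For smooth convex programs of any dimension, we prove that the error never exceeds the initial primal-dual error times

$$\sqrt{\tau_+/\tau_-}+\frac{2\sqrt2}{\pi}\log\tau_-+O(1).$$

For $\tau_+\ge2\tau_-$, this is the exact order of the worst case over all dimensions, and neither coefficient, $1$ or $2\sqrt2/\pi$, can be lowered. Finally, we consider finding a point on a line in the plane. For almost every direction of the line and almost every ratio of the two coordinate delays, the overshoot tends to infinity with the delays.

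**Key Words:** convex optimization, alternating direction method of multipliers, communication delays, passivity, transient response.

## 1. Introduction

Continuous-time optimization algorithms are often connected to physical systems, so their transients matter as well as their limits. Passivity gives a systematic way to run them over delayed channels. The scattering transformation from teleoperation [1],[2] has been applied for this purpose to consensus-based optimization [3],[4], to power networks [5], and to the alternating direction method of multipliers (ADMM) [6]. Yamashita, Li, and Hatanaka [7] show that a redesigned continuous-time ADMM converges without strict convexity, even when each component of each message has its own delay.

The proof in [7] establishes that all signals are bounded for each choice of delays. However, its storage function counts the energy in the channels. It therefore bounds the peak error only by a multiple of $\sqrt{\tau_+}$, where $\tau_+$ is the longest delay. Wave reflections are a familiar concern in teleoperation [2], and transient growth has been quantified for delay-free accelerated methods [8]. We know of no work that determines how the peak error of a scattering-based optimization algorithm depends on the delays, or whether it stays bounded as they grow.

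We answer this question for the algorithm of [7] with a strictly proper primal filter and zero initial data. Section 3 proves the bound in the abstract. When the delays are comparable, it replaces $\sqrt{\tau_+}$ by a logarithm. Section 4 shows, with quadratic programs of growing dimension, that both terms are necessary and both coefficients are optimal for $\tau_+\ge2\tau_-$. Section 5 shows that even a single planar problem can have unbounded overshoot.

The closest precedent for the logarithm is Landau's theorem [9]. In control terms, it says that the largest step response at time $N$ of a linear discrete-time filter of gain at most one is asymptotic to $\pi^{-1}\log N$. Our upper bound is a counterpart for a nonlinear feedback system, valid for all time. The lower bounds draw on three classical ideas: the logarithmic norm of triangular truncation [10],[11], Foster's synthesis of lossless circuits [12], and Riesz products [13].

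## 2. Problem Formulation

### 2.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\Delta_hw(t):=w(t+h)-w(t)$, and $\hat w(p):=\int_0^\infty e^{-pt}w(t)\,dt$. Logarithms are natural.

Our first tool is a version, with an explicit constant, of Bernstein's theorem on absolutely convergent Fourier series [13].

**Lemma 1** Every continuous, compactly supported $w:\mathbb R\to\mathbb R^d$ satisfies

$$\sup_t\|w(t)\|\le\frac1\pi\int_0^\infty\|\Delta_hw\|_{L^2(\mathbb R)}\,h^{-3/2}\,dh.$$

*Proof.* See the Appendix. □

Our second tool follows from weak-$*$ compactness in $L^\infty$ and uniqueness of the Laplace transform.

**Fact 1** Let $w_i\in L^\infty(0,\infty)$ satisfy $B:=\liminf_i\|w_i\|_\infty<\infty$, and suppose that $\hat w_i(p)\to W(p)$ for every $p>0$. Then $W$ is the Laplace transform of a function $w$, unique almost everywhere, with $\|w\|_\infty\le B$.

### 2.2 Continuous-Time ADMM and Its Overshoot

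Consider the problem

$$\min_{x\in\mathbb R^n}f(x)\quad\text{subject to}\quad g(x)\le0,\quad Ax=b,\tag{1}$$

where the inequality constraints may be absent. We keep the standing assumption of [7].

**Assumption 1** The cost $f$ and all components of $g$ are convex and have locally Lipschitz gradients. The rows of $A$ are independent, Slater's condition holds, and the solution set $\mathcal S$ is nonempty.

Let $A^+:=A^\top(AA^\top)^{-1}$, and let $\Pi:=I-A^+A$ be the orthogonal projector onto $\ker A$. A *KKT point* is a triple $(x^*,\lambda^*,\mu^*)$ such that $x^*$ is feasible and

$$\nabla f(x^*)+\nabla g(x^*)\lambda^*+\mu^*=0,\quad\lambda^*\ge0,\quad g(x^*)^\top\lambda^*=0,\quad\Pi\mu^*=0.$$

The agent knows $f$ and $g$. With $\lambda^+:=\max(0,\lambda+\beta g(x))$, it runs

$$\begin{aligned}
\dot\xi_k&=-a_k\xi_k-c_k\big(\nabla f(x)+\nabla g(x)\lambda^++y_a\big),& x&=\textstyle\sum_{k=1}^K\xi_k,\\
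\dot\lambda&=\alpha_\lambda(\lambda^+-\lambda),\\
\dot\mu&=\alpha_\mu(x-v_a),& y_a&=\mu+\rho(x-v_a).
\end{aligned}\tag{2}$$

The coordinator knows $A$ and $b$. It runs

$$\dot z=\alpha_c(-A^+Az+A^+b+\Pi v_c),\qquad y_c=\Pi z+A^+b.\tag{3}$$

The outgoing waves $s_a,s_c$ and the incoming waves $r_a,r_c$ satisfy

$$s_a=\frac{v_a+y_a}{\sqrt2},\quad r_a=\frac{v_a-y_a}{\sqrt2},\quad s_c=\frac{y_c-v_c}{\sqrt2},\quad r_c=\frac{y_c+v_c}{\sqrt2}.\tag{4}$$

With $s:=(s_a,s_c)$ and $r:=(r_c,r_a)$, the channels are

$$r_j(t)=s_j(t-\tau_j),\qquad0<\tau_-\le\tau_j\le\tau_+,\qquad j=1,\dots,2n.\tag{5}$$

Here $0=a_1<\dots<a_K$, and all other gains are positive. This is the algorithm of [7] with the same strictly proper primal filter

$$M(p):=\sum_{k=1}^K\frac{c_k}{p+a_k}$$

in every coordinate. Taking $K\ge2$ supplies the stable zeros required there, while our results hold for every $K\ge1$. The gains are fixed throughout, and $C$ denotes positive constants that depend only on them.

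Write $\zeta:=(\xi_1,\dots,\xi_K,\lambda,\mu,z)$. We always use the *cold start*: $\zeta(t)=0$ for $t\le0$ and $s(t)=0$ for $t<0$.

**Definition 1** Let $D$ be the smallest norm of a KKT point, and suppose $D>0$. The *overshoot* is $\sup_{t\ge0}\operatorname{dist}(x(t),\mathcal S)/D$. Its supremum over all dimensions, all problems satisfying Assumption 1, and all delays in $[\tau_-,\tau_+]$ is denoted by $\Gamma(\tau_-,\tau_+)$.

## 3. Passivity-Based Bound on the Overshoot

We will compare the trajectory with its own time shifts. This requires the incremental form of the passivity lemmas in [7]; see [14] for an earlier incremental analysis of wave variables. Define

$$|\zeta|^2:=\sum_k\frac{\|\xi_k\|^2}{c_k}+\frac{\|\lambda\|^2}{\alpha_\lambda\beta}+\frac{\|\mu\|^2}{\alpha_\mu}+\frac{\|z\|^2}{\alpha_c}.$$

**Lemma 2** Under Assumption 1, any two solutions of (2)–(4) satisfy, almost everywhere,

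$$\frac d{dt}|\zeta-\zeta'|^2\le\|r-r'\|^2-\|s-s'\|^2.$$

*Proof.* See the Appendix. □

Fix any KKT point, and in this section let $D$ be its norm. It gives the equilibrium

$$\zeta^*=(x^*,0,\dots,0,\lambda^*,\mu^*,x^*),\qquad s^*=r^*=(s_a^*,s_c^*)=\frac{(x^*+\mu^*,\,x^*-\mu^*)}{\sqrt2},$$

for which $|\zeta^*|\le CD$ and $\|s^*\|\le D$.

From (2) and (4), $v_a=(\sqrt2r_a+\mu+\rho x)/(1+\rho)$ and $v_c=\sqrt2r_c-y_c$. On successive intervals of length $\tau_-$, the system is therefore a locally Lipschitz differential equation with a known piecewise continuous input. Lemma 2, applied with the equilibrium, excludes finite escape. Hence the solution exists for all time and is unique.

Let $X(t)$ be the full state, consisting of $\zeta(t)$ and the functions $\theta\mapsto s_j(t-\theta)$ on $(0,\tau_j)$. We use the Hilbert norm

$$\|X(t)\|^2:=|\zeta(t)|^2+\sum_j\int_0^{\tau_j}s_j(t-\theta)^2\,d\theta,$$

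and denote the equilibrium state by $X^*$.

**Lemma 3** Under Assumption 1, for all $t\in\mathbb R$ and $h>0$,

$$\|X(t)-X^*\|\le D\sqrt{\tau_+}+CD,\tag{6}$$

$$\|X(t+h)-X(t)\|\le2D\sqrt h+CD.\tag{7}$$

*Proof.* By Lemma 2 and (5), the distance between two solutions is nonincreasing for $t\ge0$. Since $X(t)=0$ for $t\le0$, we have $\|X(t)-X^*\|\le\|X^*\|$, which gives (6).

Let $X_h^*$ be $X^*$ with its wave components set to zero for $\theta>h$. The wave components of $X(h)$ also vanish there. Thus $X^*-X_h^*$ is orthogonal to both $X(h)$ and $X_h^*$, and

$$\|X(h)-X_h^*\|^2=\|X(h)-X^*\|^2-\|X^*-X_h^*\|^2\le\|X^*\|^2-\|X^*-X_h^*\|^2=\|X_h^*\|^2.$$

It follows that $\|X(h)\|\le2\|X_h^*\|\le2D\sqrt h+CD$.

For $t\ge0$, comparing the solutions $X(\cdot+h)$ and $X$ gives $\|X(t+h)-X(t)\|\le\|X(h)\|$. For $t<0$, the left side of (7) equals $\|X(h')\|$ with $h'=\max(t+h,0)\le h$. □

Inequality (6) is the usual storage bound. Inequality (7) does not involve the delays, and it is the source of the improvement below.

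**Theorem 1** Consider (2)–(5) from a cold start, under Assumption 1 and with $\tau_-\ge1$. For every KKT point, of norm $D$, and all $t\ge0$,

$$\big\|(x(t),\mu(t))-(x^*,\mu^*)\big\|\le D\left(\sqrt{\frac{\tau_+}{\tau_-}}+\frac{2\sqrt2}\pi\log\tau_-+C\right).\tag{8}$$

*Proof.* Put $\ell:=\tau_-$ and $\|u\|_\star:=\sup_t\|u\|_{L^2(t,t+\ell)}$. Let $w:=(v_a-x^*,y_a-\mu^*)$, where $v_a=y_a=0$ at negative times. By (4), $w$ is the image of $(s_a-s_a^*,r_a-s_c^*)$ under an orthogonal matrix.

Every delay is at least $\ell$. Hence $s_a$ on $(t-\ell,t)$ and $r_a$ on $(t,t+\ell)$ are disjoint parts of $X(t)$. By (7), both $\|\Delta_hs_a\|_\star$ and $\|\Delta_hr_a\|_\star$ are at most $2D\sqrt h+CD$, so

$$\|\Delta_hw\|_\star\le2\sqrt2\,D\sqrt h+CD.\tag{9}$$

Fix $t_0\ge0$, and define the moving averages

$$w_1(t):=\int_t^{t+1}w,\qquad w_\ell(t):=\frac1\ell\int_t^{t+\ell}w.$$

We first bound $w_\ell(t_0)$. Take the mean of $s_a-s_a^*$ over $(t_0-\ell,t_0)$ and the mean of $r_a-s_c^*$ over $(t_0,t_0+\ell)$. By the Cauchy–Schwarz inequality, this pair has norm at most $\|X(t_0)-X^*\|/\sqrt\ell$. Moving the first window to $(t_0,t_0+\ell)$ changes its mean by at most $\|\Delta_\ell s_a\|_\star/\sqrt\ell\le CD$. Thus (6) gives

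$$\|w_\ell(t_0)\|\le D\sqrt{\tau_+/\ell}+CD.\tag{10}$$

Next, we bound $\phi:=w_1-w_\ell$. We have

$$\phi=\int_0^1\Delta_hw\,dh-\frac1\ell\int_0^\ell\Delta_hw\,dh,\qquad\dot w_1=\Delta_1w,\qquad\dot w_\ell=\frac{\Delta_\ell w}\ell.$$

By (9) and Minkowski's inequality,

$$\|\phi\|_\star\le CD\sqrt\ell,\qquad\|\Delta_hw_\ell\|_\star\le\frac{CDh}{\sqrt\ell},\qquad\|\Delta_hw_1\|_\star\le\min\{CDh,\ \|\Delta_hw\|_\star\}.$$

Let $\chi(t):=\max(0,1-2|t-t_0|/\ell)$, whose support has length $\ell$. Then $\|\Delta_h(\chi\phi)\|_{L^2}\le2\|\phi\|_\star$. The identity $\Delta_h(\chi\phi)=\chi\,\Delta_h\phi+(\Delta_h\chi)\,\phi(\cdot+h)$ also gives

$$\|\Delta_h(\chi\phi)\|_{L^2}\le\|\Delta_h\phi\|_\star+\frac{2\sqrt2\,h}\ell\|\phi\|_\star.$$

Combining these estimates,

$$\|\Delta_h(\chi\phi)\|_{L^2}\le\begin{cases}CDh,&h\le1,\\2\sqrt2\,D\sqrt h+CD(1+h/\sqrt\ell),&1\le h\le\ell,\\CD\sqrt\ell,&h\ge\ell.\end{cases}$$

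Lemma 1, applied to $\chi\phi$, now yields

$$\|\phi(t_0)\|\le\frac{2\sqrt2}\pi D\log\ell+CD.\tag{11}$$

Finally, (2) gives $(x,\mu)-(v_a,y_a)=(\dot\mu,-\rho\dot\mu)/\alpha_\mu$. By (7), $(x,\mu)$ varies by at most $CD$ on $[t_0,t_0+1]$. Integrating over this interval shows that

$$\|(x(t_0),\mu(t_0))-(x^*,\mu^*)-w_1(t_0)\|\le CD.$$

Adding (10) and (11) proves (8). □

## 4. Worst-Case Problems under Heterogeneous Delays

All our examples have the form

$$\min\ \tfrac12(x-x^\circ)^\top Q(x-x^\circ)\quad\text{subject to}\quad Ax=Ax^\circ,\tag{12}$$

where $Q\succeq0$, $\|x^\circ\|=1$, and $\Pi x^\circ=0$. The point $x^\circ$ is optimal with multiplier zero, and it is the feasible point of least norm. Hence $D=1$. By (6), all signals have Laplace transforms on $\operatorname{Re}p>0$.

For $q\ge0$, define

$$J:=\frac p{\rho p+\alpha_\mu},\qquad G:=\frac{\alpha_c}{p+\alpha_c},\qquad M_q:=\frac M{1+qM},$$

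$$\Phi_q:=1-\frac2{1+J+M_q},\qquad\Sigma_q:=\frac{2qM_q}{1+J+M_q},\qquad\Psi:=\frac M{1+J+M}.$$

**Lemma 4** For (12), with $R_c:=2G\Pi-I$,

$$\hat y_a+\frac{\hat x}M=-Q\Big(\hat x-\frac{x^\circ}p\Big),\qquad\hat x=\hat v_a+J\hat y_a,\qquad\sqrt2\hat s_c=\sqrt2R_c\hat r_c+\frac{2x^\circ}p.\tag{13}$$

Suppose also that $Q=qP$, where $q>0$ and $P$ is an orthogonal projector. Then, with $R_a:=\Phi_0(I-P)+\Phi_qP$,

$$\sqrt2\hat s_a=\sqrt2R_a\hat r_a+\frac{\Sigma_qPx^\circ}p,\qquad(I-P)\hat x=\sqrt2\,\Psi(I-P)\hat r_a.\tag{14}$$

The rational functions $G,\Psi,\Phi_0,\Phi_q,\Sigma_q$ are proper and stable, and

$$G(0)=\Psi(0)=\Phi_0(0)=1,\qquad\Sigma_q(0)=1-\Phi_q(0)=\frac{2q}{1+q}.$$

**Lemma 5** Let $N\ge3$ be odd, $\mathbf e:=N^{-1/2}(1,\dots,1)^\top$, and $E:=\mathbf e\mathbf e^\top$. The discrete conjugate-function matrix

$$H_{kj}:=\frac2N\sum_{m=1}^{(N-1)/2}\sin\frac{2\pi m(k-j)}N,\qquad0\le j,k<N,$$

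satisfies $H^\top=-H$, $H\mathbf e=0$, $H^\top H=I-E$, and

$$\frac1N\sum_{k\ge j}H_{kj}\ge\frac1\pi\log N-1.$$

*Proof of Lemmas 4 and 5.* See the Appendix. □

We begin with the logarithmic term. At zero frequency, the coordinator multiplies the incoming wave by an orthogonal matrix. At a given time, however, the agent has received only those entries of the matrix whose forward and backward delays have both elapsed. Staggered delays make these entries form a triangle.

**Theorem 2** The worst-case overshoot satisfies

$$\lim_{T\to\infty}\frac{\Gamma(T,2T)}{\log T}=\frac{2\sqrt2}\pi.$$

*Proof.* The upper bound is Theorem 1. For the lower bound, fix $q>0$. Let $N$ be the largest odd integer not exceeding $T/\log^2T$, and put $h:=T/(10N)$. Split $\mathbb R^{4N}$ into four blocks of size $N$, and set $x^\circ:=(\mathbf e,0,0,0)$,

$$V:=\begin{bmatrix}-E&I-E&0&0\\I-E&E&0&0\\0&0&I&0\\0&0&0&I\end{bmatrix},\qquad U:=\begin{bmatrix}-E&0&H^\top&0\\0&-E&0&H^\top\\H&0&-E&0\\0&H&0&-E\end{bmatrix}.$$

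By Lemma 5, both matrices are symmetric involutions that map $x^\circ$ to $-x^\circ$. Take (12) with $Q=qP$, $P=(I-V)/2$, and $A$ chosen so that $\Pi=(I+U)/2$. Give coordinate $j=0,\dots,N-1$ of each block the following delays, all of which lie in $[T,2T]$.

| Block | Agent to coordinator | Coordinator to agent |
|---|---|---|
| 1 | $1.5T+jh$ | $T+jh$ |
| 2 | $T$ | $T$ |
| 3 | $T$ | $1.6T-jh$ |
| 4 | $T$ | $1.1T-jh$ |

Let $L_{ac}$ and $L_{ca}$ be the diagonal transfer matrices of the two directions. Repeated substitution in (13) and (14) gives

$$\sqrt2\hat r_a=\big(2L_{ca}+\Sigma_qL_{ca}R_cL_{ac}+2L_{ca}R_cL_{ac}R_aL_{ca}\big)\frac{x^\circ}p+\text{remainder}.$$

The remainder contains four delay factors, so it does not contribute for $t<4T$. We now collect the contributions to blocks 3 and 4.

The first term lies in block 1. The second reaches block 3 through $(R_c)_{31}=GH$, and does not reach block 4. The third reaches block 3 only after a delay of at least $T+1.5T+1.5T=4T$. It reaches block 4 through block 2, whose forward delay is uniform, with the factor

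$$2(R_c)_{42}(R_a)_{21}=G(\Phi_0-\Phi_q)H(I-E)=G(\Phi_0-\Phi_q)H.$$

On both surviving routes, the total delay from coordinate $j$ to coordinate $k$ is $3.1T+(j-k)h$.

The projector $P$ vanishes on blocks 3 and 4. Hence (14) shows that, for $t<4T$, these blocks of $x$ satisfy

$$\mathbf e^\top x^{(i)}(t)=\frac1N\sum_{j,k}H_{kj}\,\eta_i\big(t-3.1T+(k-j)h\big),\qquad i=3,4.$$

Here $\eta_3$ and $\eta_4$ are the step responses of $\Psi G\Sigma_q$ and $\Psi G(\Phi_0-\Phi_q)$. They do not depend on $T$, vanish at negative times, and converge exponentially to $2q/(1+q)$.

Take $t=3.1T+h/2$. The terms with $k<j$ vanish, and in all other terms the argument is at least $h/2$. We have $|H_{kj}|\le1$ and $h\ge(\log^2T)/10$, so replacing $\eta_i$ by its limit changes the sum by $o(1)$. Lemma 5 then gives

$$\mathbf e^\top x^{(i)}(t)\ge\frac{2q}{1+q}\Big(\frac1\pi\log N-1\Big)-o(1).$$

The unit vector $\mathbf n:=(0,0,\mathbf e,\mathbf e)/\sqrt2$ satisfies $U\mathbf n=-\mathbf n$ and $\mathbf n^\top x^\circ=0$. It is therefore orthogonal to every feasible point, and $\operatorname{dist}(x(t),\mathcal S)\ge\mathbf n^\top x(t)$. Since $\log N\sim\log T$,

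$$\liminf_{T\to\infty}\frac{\Gamma(T,2T)}{\log T}\ge\frac{\sqrt2}\pi\cdot\frac{2q}{1+q}.$$

Letting $q\to\infty$ proves the claim. □

We turn to the square-root term. Here the coordinates with short delays imitate a long transmission line, through its Foster expansion [12]. They thereby absorb almost all the error energy initially stored in one slow coordinate.

**Theorem 3** If $\tau_-\to\infty$ and $\tau_+/\tau_-\to\infty$, then

$$\Gamma(\tau_-,\tau_+)\ge(1-o(1))\sqrt{\tau_+/\tau_-}.$$

*Proof.* Take any such sequence of delay bounds, and let $N\to\infty$ along it. Put $\epsilon:=\sqrt{\tau_-/\tau_+}$ and $\omega_k:=(k-\frac12)\pi$. In the variables $x_0,x_1,\dots,x_N,x_1',\dots,x_N'$, minimize

$$f(x)=\frac1{2\epsilon^4}\Big(x_0-1+\sqrt2\,\epsilon\sum_{k=1}^Nx_k\Big)^2+\frac1{2\epsilon^4}\sum_{k=1}^N\big(x_k'-\epsilon^2\omega_kx_k\big)^2$$

subject to $x_0=1$ and $x_1'=\dots=x_N'=0$. This has the form (12), and its unique solution is $x^\circ=(1,0,\dots,0)$. Let both delays of $x_0$ be $\tau_+$, and let all other delays be $\tau_-$.

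Fix $p>0$. Let $\tilde x$ and $\tilde y$ be the Laplace transforms at $p$ of $x(\tau_+t)$ and $y_a(\tau_+t)$. The functions $M,J,G$ are now evaluated at $p/\tau_+$. Thus $1/M$, $J$, and $1-G$ are all $O(1/\tau_+)=o(\epsilon^2)$.

Since $\Pi$ is diagonal, the waves can be eliminated from (4), (5), and (13) one coordinate at a time. With $\varrho:=(2G-1)e^{-2\epsilon^2p}$, this gives, for $k\ge1$,

$$\tilde x_0=(\tanh p+J)\tilde y_0+\frac{\operatorname{sech}p}p,\qquad\tilde x_k'=\big(\tanh(\epsilon^2p)+J\big)\tilde y_k',\qquad\tilde x_k=\Big(\frac{1+\varrho}{1-\varrho}+J\Big)\tilde y_k.$$

In terms of $\iota:=\tilde y+\tilde x/M$, these relations become

$$\tilde x_0=z_0\iota_0+b_0,\qquad\tilde x_k'=\epsilon^2p_2\iota_k',\qquad\iota_k=\epsilon^2p_1\tilde x_k.$$

The coefficients do not depend on $k$, and they satisfy $z_0\to\tanh p$, $b_0\to(\operatorname{sech}p)/p$, and $p_1,p_2\to p$.

The first equation in (13) reads

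$$\epsilon^4\iota_0=\frac1p-\tilde x_0-\sqrt2\,\epsilon\sum_{k=1}^N\tilde x_k,\qquad\epsilon^4\iota_k'=\epsilon^2\omega_k\tilde x_k-\tilde x_k',\qquad\iota_k=\sqrt2\,\epsilon\iota_0-\epsilon^2\omega_k\iota_k'.$$

With $p_3:=p_2+\epsilon^2$, we obtain $\iota_k'=\omega_k\tilde x_k/p_3$, and then

$$\epsilon\tilde x_k=\frac{\sqrt2\,p_3\,\iota_0}{p_1p_3+\omega_k^2},\qquad\Big(\epsilon^4+z_0+\sum_{k=1}^N\frac{2p_3}{p_1p_3+\omega_k^2}\Big)\iota_0=\frac1p-b_0.\tag{15}$$

Let $u_k:=\sqrt2(-1)^{k-1}/\omega_k$, so that $\sum_{k\ge1}u_k^2=1$. We use the partial fraction expansions

$$\sum_{k\ge1}\frac{2p}{p^2+\omega_k^2}=\tanh p,\qquad\sum_{k\ge1}\frac{\sqrt2\,u_kp}{p^2+\omega_k^2}=\frac{1-\operatorname{sech}p}p.$$

Dominated convergence in (15) yields

$$\epsilon\sum_{k=1}^Nu_k\tilde x_k\ \longrightarrow\ \frac{(1-\operatorname{sech}p)^2}{2p^2\tanh p}=\frac{(1-e^{-p})^4}{2p^2(1-e^{-4p})}.$$

Expanding in powers of $e^{-p}$ shows that the limit is the transform of a continuous piecewise linear function. This function equals $\frac12t-2\max(t-1,0)$ on $[0,2]$, so it takes the value $-1$ at $t=2$. Since $|\sum_{k=1}^Nu_kx_k|\le\|x-x^\circ\|$, Fact 1 gives $\liminf\epsilon\sup_t\|x(t)-x^\circ\|\ge1$. □

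**Corollary 1** For all $\tau_-\ge1$ and $\kappa:=\tau_+/\tau_-\ge2$,

$$C^{-1}\big(\sqrt\kappa+\log\tau_-\big)\le\Gamma(\tau_-,\tau_+)\le C\big(\sqrt\kappa+\log\tau_-\big).$$

Moreover, as $\tau_-\to\infty$ with $\kappa\ge2$,

$$\Gamma\sim\frac{2\sqrt2}\pi\log\tau_-\quad\text{if }\ \frac\kappa{\log^2\tau_-}\to0,\qquad\Gamma\sim\sqrt\kappa\quad\text{if }\ \frac\kappa{\log^2\tau_-}\to\infty.$$

*Proof.* Enlarging the delay interval cannot decrease $\Gamma$. The upper bound and both equivalences therefore follow from Theorems 1–3.

Any problem (12) at $t=0$ shows that $\Gamma\ge1$. Together with Theorem 2, this gives $\Gamma\ge C^{-1}\log\tau_-$. By Theorem 3, there is $T_0\ge1$ such that $\Gamma\ge\sqrt\kappa/2$ whenever $\tau_-,\kappa\ge T_0$. If $\kappa\ge T_0^2$, then

$$\Gamma(\tau_-,\tau_+)\ge\Gamma(T_0\tau_-,\tau_+)\ge\tfrac12\sqrt{\kappa/T_0}.$$

Otherwise, $\Gamma\ge1\ge\sqrt\kappa/T_0$. □

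**Remark 1** Adding delay can reduce the worst-case overshoot. For delays in $[1,T]$, it is of order $\sqrt T$. Now buffer every message for an extra time $T/\log T$. The upper limit on the delays grows only by a factor $1+o(1)$, and no gain is retuned. Yet Theorem 1 bounds the new overshoot by $(2\sqrt2/\pi+o(1))\log T$.

## 5. Application: Planar Feasibility Problem

The problems in Section 4 change with the delays. We finally show that one fixed problem can have unbounded overshoot. Let $n=2$ and $f=0$, with the single constraint

$$(x^\circ)^\top x=1,\qquad x^\circ:=\Big(\sqrt{\tfrac{1-\gamma}2},\ \sqrt{\tfrac{1+\gamma}2}\Big)^\top.$$

Other signs of the coefficients are covered by changing the signs of the coordinates. Let both delays of coordinate $i$ be $\theta_iT$, where $\theta_1:=(1+\nu)/2$ and $\theta_2:=(1-\nu)/2$.

**Theorem 4** For almost every $(\gamma,\nu)\in(-1,1)^2$, the cold-start solution of (2)–(5) satisfies

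$$\lim_{T\to\infty}\ \sup_{t\ge0}\big|(x^\circ)^\top x(t)-1\big|=\infty.$$

*Proof.* We first compute a limiting transform. Let $w_T(t):=(x^\circ)^\top x(Tt)-1$, $L:=\operatorname{diag}(e^{-p\theta_1},e^{-p\theta_2})$, and $U:=I-2x^\circ(x^\circ)^\top$. For $p>0$, the matrix $I-UL^2$ is invertible. Lemma 4 with $P=0$ gives

$$\hat w_T(p)\to W(p):=\frac2p(x^\circ)^\top L(I-UL^2)^{-1}x^\circ-\frac1p.$$

By the Sherman–Morrison formula,

$$W(p)+\frac1p=\frac{\sum_i(x_i^\circ)^2/\sinh p\theta_i}{p\sum_i(x_i^\circ)^2\coth p\theta_i}=\frac{2\big(\sinh\frac p2\cosh\frac{\nu p}2+\gamma\cosh\frac p2\sinh\frac{\nu p}2\big)}{p(\sinh p+\gamma\sinh\nu p)}.$$

The meromorphic function $W$ is regular at $0$. Its poles on the imaginary axis are among $\pm\mathrm i\omega_j$, where $\omega_1<\omega_2<\cdots$ now denote the positive roots of $\sin\omega+\gamma\sin\nu\omega=0$.

Next, we study these roots. The root $\omega_j$ is the unique solution of

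$$\omega=j\pi-(-1)^j\arcsin(\gamma\sin\nu\omega),\tag{16}$$

because the right side has derivative at most $|\gamma\nu|<1$ in modulus. In particular, $\omega_j$ is simple and real analytic in $(\gamma,\nu)$.

At $\gamma=0$, we have $\partial_\gamma\omega_j=-(-1)^j\sin j\pi\nu$, and these functions of $\nu$ are linearly independent. Every nontrivial finite integer combination of the $\omega_j$ is thus a nonzero analytic function, and it vanishes only on a null set. For almost every $(\gamma,\nu)$, the $\omega_j$ are therefore linearly independent over $\mathbb Q$ and $\nu$ is irrational. Fix such a pair.

The residue of $W$ at $\pm\mathrm i\omega_j$ is the real number

$$\varrho_j=\frac{2\big(\sin\frac{\omega_j}2\cos\frac{\nu\omega_j}2+\gamma\cos\frac{\omega_j}2\sin\frac{\nu\omega_j}2\big)}{\omega_j(\cos\omega_j+\gamma\nu\cos\nu\omega_j)}.$$

Suppose that $j$ is odd and $\operatorname{dist}(\nu j\pi,2\pi\mathbb Z)\le\delta$. Then (16) gives $|\omega_j-j\pi|\le|\gamma|(\delta+|\omega_j-j\pi|)$, so $|\omega_j-j\pi|\le\delta/(1-|\gamma|)$. For a small fixed $\delta$, the numerator of $\varrho_j$ then has modulus at least one, and $|\varrho_j|\ge1/(2\omega_j)$. By Weyl's equidistribution theorem, these $j$ have positive density. Hence

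$$\sum_j|\varrho_j|=\infty.\tag{17}$$

Now suppose that $\|w_T\|_\infty$ stays bounded along a sequence $T\to\infty$. By Fact 1 and analytic continuation, $W=\hat w$ on $\operatorname{Re}p>0$ for some $w\in L^\infty$. Consider the Riesz product

$$\mathcal R(t):=\prod_{j=1}^N\big(1+\operatorname{sgn}(\varrho_j)\cos\omega_jt\big)\ge0.$$

By rational independence, its constant term is $1$. Its coefficient at frequency $\pm\omega_j$ is $\operatorname{sgn}(\varrho_j)/2$ for $j\le N$, and zero for $j>N$. As $p\downarrow0$, $p\hat w(p+\mathrm i\omega)$ tends to the residue of $W$ at $\mathrm i\omega$. Therefore

$$\sum_{j=1}^N|\varrho_j|=\lim_{p\downarrow0}p\int_0^\infty e^{-pt}w\mathcal R\,dt\le\|w\|_\infty\lim_{p\downarrow0}p\int_0^\infty e^{-pt}\mathcal R\,dt=\|w\|_\infty.$$

This holds for every $N$, which contradicts (17). □

## 6. Conclusion

The scattering transformation makes convergence independent of the delays, but it does not bound the transient uniformly in them. For fixed gains, a strictly proper primal filter, a cold start, and $\tau_+\ge2\tau_-\ge2$, we found that the worst-case overshoot over all dimensions is of order $\sqrt{\tau_+/\tau_-}+\log\tau_-$. As $\tau_-\to\infty$, we obtained the exact leading constant whenever one term dominates.

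Three points remain open. When the two terms are comparable, our bounds differ asymptotically by a factor of at most two. For $\tau_+<2\tau_-$, including equal delays, we have no matching lower bound. In fixed dimension with comparable delays, the overshoot can be unbounded and is at most logarithmic, but its exact growth is not determined.

## Appendix: Proof of Lemmas

**Lemma 1.** Let $F(\omega):=\int_{\mathbb R}e^{-\mathrm i\omega t}w(t)\,dt$. We use the identities

$$\int_0^\infty\frac{|e^{\mathrm i\omega h}-1|^2}{h^2}\,dh=\pi|\omega|,\qquad\int_{\mathbb R}\frac{|e^{\mathrm i\omega h}-1|^2}{\omega^2}\,d\omega=2\pi h.$$

By Tonelli's theorem, the Cauchy–Schwarz inequality, and Plancherel's theorem,

$$\begin{aligned}
\int_{\mathbb R}\|F\|\,d\omega&=\frac1\pi\int_0^\infty\int_{\mathbb R}\big\|(e^{\mathrm i\omega h}-1)F\big\|\,\frac{|e^{\mathrm i\omega h}-1|}{|\omega|}\,d\omega\,\frac{dh}{h^2}\\
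&\le\frac1\pi\int_0^\infty\sqrt{2\pi}\,\|\Delta_hw\|_{L^2}\sqrt{2\pi h}\,\frac{dh}{h^2}.
\end{aligned}$$

If the right side is infinite, there is nothing to prove. Otherwise, Fourier inversion gives $\|w(t)\|\le(2\pi)^{-1}\int\|F\|\,d\omega$, and the claim follows.

**Lemma 2.** Let $\delta$ denote the difference between the two solutions, and put $\psi:=\nabla g(x)\lambda^+$. Monotonicity of $\nabla f$ and $a_k\ge0$ give

$$\frac12\frac d{dt}\sum_k\frac{\|\delta\xi_k\|^2}{c_k}\le-\delta x^\top\delta\psi-\delta x^\top\delta y_a.$$

Convexity of $g$ and $\lambda^+\ge0$ give $\delta g^\top\delta\lambda^+\le\delta x^\top\delta\psi$. Firm nonexpansiveness of $\max(0,\cdot)$ gives $\|\delta\lambda^+\|^2\le(\delta\lambda^+)^\top(\delta\lambda+\beta\,\delta g)$. Hence

$$\frac12\frac d{dt}\frac{\|\delta\lambda\|^2}{\alpha_\lambda\beta}=\frac{\delta\lambda^\top(\delta\lambda^+-\delta\lambda)}\beta\le\frac{(\delta\lambda^+)^\top(\delta\lambda^+-\delta\lambda)}\beta\le\delta x^\top\delta\psi.$$

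The remaining states satisfy

$$\frac12\frac d{dt}\frac{\|\delta\mu\|^2}{\alpha_\mu}=\delta\mu^\top(\delta x-\delta v_a)\le\delta y_a^\top(\delta x-\delta v_a),$$

$$\frac12\frac d{dt}\frac{\|\delta z\|^2}{\alpha_c}=-\|A^+A\,\delta z\|^2+\delta y_c^\top\delta v_c.$$

Summing gives $\frac d{dt}|\delta\zeta|^2\le-2\,\delta y_a^\top\delta v_a+2\,\delta y_c^\top\delta v_c$. By (4), the right side equals $\|\delta r\|^2-\|\delta s\|^2$.

**Lemma 4.** The first two identities in (13) are the transforms of (2). From (3) and (4), $\Pi\dot z=\alpha_c(\sqrt2\,\Pi r_c-\Pi z)$ and $\sqrt2s_c=2y_c-\sqrt2r_c$. Together with $A^+b=x^\circ$, these give the third.

On the range of $P$, we have $\hat x=M_q(qPx^\circ/p-\hat y_a)$ and $\sqrt2\hat r_a=\hat x-(1+J)\hat y_a$. Thus, on this subspace,

$$\hat y_a=\frac{qM_qPx^\circ/p-\sqrt2\hat r_a}{1+J+M_q}.$$

The same formulas hold on $\ker P$ with $q=0$. Now (14) follows from $\sqrt2s_a=\sqrt2r_a+2y_a$.

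On $\operatorname{Re}p>0$, the functions $M$, $M_q$, and $J$ have positive real parts. Hence $|1+J+M_q|\ge1$ and $|qM_q|=|1-(1+qM)^{-1}|\le2$. Also $|J|\le1/\rho$ and $\Psi=1-(1+J)/(1+J+M)$. The five rational functions are therefore bounded on this half-plane, so they are proper and stable. Their values at zero follow from $J(0)=0$ and $M(p)\to\infty$ as $p\to0$.

**Lemma 5.** The matrix $H$ is circulant and skew-symmetric. Its eigenvalue on $(e^{2\pi\mathrm imj/N})_j$ is $-\mathrm i\operatorname{sgn}m$ for $|m|\le(N-1)/2$, which proves the matrix identities. For $0<m<N$,

$$\sum_{d=1}^{N-1}(N-d)\sin\frac{2\pi md}N=\frac N2\cot\frac{\pi m}N.$$

Using $\cot y\ge1/y-1$ on $(0,\pi/2]$, we conclude that

$$\frac1N\sum_{k\ge j}H_{kj}=\frac1N\sum_{m=1}^{(N-1)/2}\cot\frac{\pi m}N\ge\frac1\pi\log\frac N2-\frac12\ge\frac1\pi\log N-1.$$
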